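# A short proof of the error bound for the Weak Chebyshev Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space with modulus of smoothness $\rho(u)\le\gamma u^q$, $q>1$, and let $1/p+1/q=1$. Temlyakov proved that, on the closed convex hull of any dictionary, the Weak Chebyshev Greedy Algorithm (WCGA) with weakness parameters $t_k$ has error at most $C(q,\gamma)(1+t_1^p+\dots+t_m^p)^{-1/p}$ after $m$ steps. We prove this theorem by summing one inequality that is linear in the reciprocals of the errors. The proof needs no orthogonality property of best approximants, no step size adapted to the current error, and no lemma on nonlinear recurrences. The same inequality gives Temlyakov's convergence theorem and applies to the Weak Relaxed Greedy Algorithm (WRGA). Short variations cover WRGA with prescribed steps and WCGA outside the convex hull.

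## 1. Introduction

A greedy algorithm builds an $m$-term approximant by selecting elements of a dictionary one at a time. A basic estimate for such algorithms in Banach spaces is Temlyakov's bound for the Weak Chebyshev Greedy Algorithm [T1, Theorem 2.2]. This note gives a simpler proof of that bound and of the theorems that accompany it. The theorems themselves are known. No result from the references is used in the proofs.

Throughout, $X$ is a real Banach space. A dictionary is a set $\mathcal D=-\mathcal D$ of unit vectors whose span is dense in $X$, and $\mathcal A_1(\mathcal D)$ is its closed convex hull. For $x\ne0$, let $F_x$ be a functional with $\|F_x\|=1$ and $F_x(x)=\|x\|$. The modulus of smoothness is

$$\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1 .$$

It is even and convex, hence nondecreasing on $[0,\infty)$. Taking $y=x$ shows that $\rho(u)\ge u-1$. In particular, $\rho(2)\ge1$.

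Fix numbers $t_k\in(0,1]$. Given $f\in X$, both algorithms below start from $G_0:=0$ and produce approximants $G_k$ with residuals $f_k:=f-G_k$. If a residual vanishes, the algorithm stops and all later residuals are taken to be zero. Our statements hold for every admissible sequence of choices.

**Weak Chebyshev Greedy Algorithm (WCGA).** At step $k\ge1$:

1). Select $\varphi_k\in\mathcal D$ such that $F_{f_{k-1}}(\varphi_k)\ge t_kF_{f_{k-1}}(g)$ for all $g\in\mathcal D$.

2). Let $G_k$ be a point of $\Phi_k:=\operatorname{span}(\varphi_1,\dots,\varphi_k)$ nearest to $f$.

**Weak Relaxed Greedy Algorithm (WRGA).** At step $k\ge1$:

1). Select $\varphi_k\in\mathcal D$ such that $F_{f_{k-1}}(\varphi_k-G_{k-1})\ge t_kF_{f_{k-1}}(g-G_{k-1})$ for all $g\in\mathcal D$.

2). Let $G_k$ be a point of the segment $[G_{k-1},\varphi_k]$ nearest to $f$.

The proof of the WCGA bound in [T1], followed in [T3, Chapter 6] and [DT, Section 6], has four stages.

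- A variational argument shows that $F_{f_k}$ vanishes on $\Phi_k$.
- Smoothness gives a one-step estimate containing a step size.
- The step size is solved for in terms of the current error, and the estimate is raised to the power $p$.
- A lemma on sequences resolves the resulting recurrence $b_k\le b_{k-1}(1-ct_k^pb_{k-1})$.

Garrigós [G, Proposition 2.4] expresses the optimized one-step estimate through the convexity of the dual space. Li and Zhang [LZ, Lemma 3.5 and Theorem 3.7] give a compact treatment under a quadratic smoothness inequality. They also pass through orthogonality, an optimized step and a quadratic recurrence.

Our proof keeps only the smoothness estimate. We perturb the normalized residual in the direction $t_kf-\varphi_k$ instead of $-\varphi_k$. By the selection rule, its norm does not increase to first order. Modulo $\Phi_k$, however, the perturbed vector is a larger multiple of $f$. This forces $1/\|f_k\|$ to grow, and summation gives

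$$\|f_m\|\le\frac{1+2\sum_{k=1}^m\rho(2u_k)}{1+\sum_{k=1}^m t_ku_k}\tag{1.1}$$

for $f\in\mathcal A_1(\mathcal D)$ and arbitrary $u_1,\dots,u_m\ge0$. The convergence theorem and the rate theorem each follow by one substitution.

The ingredients have precedents. The use of a direction $f-\varphi$ at an obtuse angle to the residual is classical for algorithms that form convex combinations; see [J], [DDGS], the Incremental Algorithm of [T2], and the perceptron argument [No]. The closest proof of this kind is Ivanov's [I], for equal-weight averages. Inequality (2.1) below is his Lemma 3.1, and the same computation occurs in [T1]. Bounds with free weights are familiar for the Frank–Wolfe method [FG], [Ne]. Passing to reciprocals is a standard way to solve a quadratic recurrence, used for instance in [LZ]. What we have not found in earlier work is the use of the direction $t_kf-\varphi_k$, together with the homogeneity of the distance to $\Phi_k$, to obtain a linear recurrence for WCGA directly.

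There is a small price in the constant, which is unspecified in the statement in [T1]. Ours is $4(2\gamma)^{1/q}$. This equals the constant stated in [DT, Corollary 5.2] and is twice the one that can be extracted from the proof in [T1].

Section 2 contains the whole proof of the main theorem. Sections 3 and 4 prove the remaining theorems of [T1], and Section 5 treats arbitrary $f\in X$.

## 2. Convergence and error bound for WCGA

The two theorems of this section are Theorems 2.1 and 2.2 of [T1]. The second is the main one.

**Theorem 2.1.** *Suppose that $t_1\ge t_2\ge\dots$ and that $m\rho(A/(mt_m))\to0$ as $m\to\infty$ for every $A>0$. Then the WCGA residuals of every $f\in\mathcal A_1(\mathcal D)$ tend to zero.*

**Theorem 2.2.** *Suppose that $\rho(u)\le\gamma u^q$ for $u\ge0$, where $1<q<\infty$, and put $p:=q/(q-1)$. Then the WCGA residuals of every $f\in\mathcal A_1(\mathcal D)$ satisfy*

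$$\|f_m\|\le4(2\gamma)^{1/q}\Big(1+\sum_{k=1}^mt_k^p\Big)^{-1/p}.$$

Both rest on the following lemma.

**Lemma 2.1.** *In any real Banach space, the WCGA residuals of $f\in\mathcal A_1(\mathcal D)$ satisfy (1.1) for all $u_1,\dots,u_m\ge0$.*

*Proof.* We may assume $f_m\ne0$. Put $a_k:=1/\|f_k\|$. Since $\|f\|\le1$ and the spaces $\Phi_k$ increase, $1\le a_0\le\dots\le a_m$. Fix $1\le k\le m$ and set

$$F:=F_{f_{k-1}},\qquad x:=a_{k-1}f_{k-1},\qquad y:=u_k(\varphi_k-t_kf).$$

Then $F(x)=\|x\|=1$ and $\|y\|\le2u_k$. The inequality $F(\varphi_k)\ge t_kF(g)$ passes from $g\in\mathcal D$ to $g=f$ by linearity and continuity, so $F(y)\ge0$. Hence $\|x+y\|\ge F(x+y)\ge1$, and the definition of $\rho$ gives

$$\|x-y\|\le2+2\rho(\|y\|)-\|x+y\|\le1+2\rho(\|y\|).\tag{2.1}$$

On the other hand, $x-y\in(a_{k-1}+t_ku_k)f+\Phi_k$, and $\operatorname{dist}(f,\Phi_k)=1/a_k$. Therefore

$$a_{k-1}+t_ku_k\le a_k\|x-y\|\le a_k+2a_m\rho(2u_k).\tag{2.2}$$

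Summing over $k$, we get

$$a_0+\sum_{k=1}^mt_ku_k\le a_m\Big(1+2\sum_{k=1}^m\rho(2u_k)\Big).$$

Since $a_0\ge1$, this proves (1.1). $\square$

*Proof of Theorem 2.1.* Take $u_1=\dots=u_m=A/(mt_m)$. The numerator in (1.1) tends to $1$, and the denominator is at least $1+A$. Thus $\limsup\|f_m\|\le1/(1+A)$ for every $A>0$. $\square$

*Proof of Theorem 2.2.* Take

$$u_k:=c\,t_k^{p-1}S^{-1/q},\qquad S:=1+\sum_{k=1}^mt_k^p,\qquad c:=\tfrac12(2\gamma)^{-1/q}.\tag{2.3}$$

Here $c\le1$, because $2^q\gamma\ge\rho(2)\ge1$. As $(p-1)q=p$, we have $\sum u_k^q\le c^q$. So the numerator in (1.1) is at most $1+2\gamma(2c)^q=2$. The denominator is $1+c(S-1)S^{-1/q}\ge cS^{1/p}$. Hence $\|f_m\|\le(2/c)S^{-1/p}$. $\square$

## 3. Convergence and error bound for WRGA

The next statement contains Theorems 3.1 and 3.2 of [T1].

**Theorem 3.1.** *Theorems 2.1 and 2.2 hold for WRGA, with the same assumptions and the same constant.*

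We need (1.1) only for weights that do not exceed one.

**Lemma 3.1.** *In any real Banach space, the WRGA residuals of $f\in\mathcal A_1(\mathcal D)$ satisfy (1.1) for all $u_1,\dots,u_m\in[0,1]$.*

*Proof.* The errors are again nonincreasing. Keep $a_k$, $F$ and $x$ from the proof of Lemma 2.1, and take $y:=u_kz_k$, where

$$z_k:=\varphi_k-G_{k-1}-t_kf_{k-1}=\varphi_k-t_kf-(1-t_k)G_{k-1}.$$

The selection inequality extends to $g=f$ as before, and $\|G_{k-1}\|\le1$. Hence

$$F(z_k)\ge0,\qquad\|z_k\|\le2.\tag{3.1}$$

So (2.1) holds, and $\|y\|\le2u_k$. With $b:=a_{k-1}+t_ku_k\ge1$ and $\lambda:=u_k/b\in[0,1]$, we have

$$x-y=b\big(f-(1-\lambda)G_{k-1}-\lambda\varphi_k\big).$$

Thus $\|x-y\|\ge b/a_k$. This gives (2.2), which we sum as before. $\square$

*Proof of Theorem 3.1.* It suffices to check that the weights used in Section 2 are at most $1$. For (2.3) this follows from $c\le1$, $t_k\le1$ and $S\ge1$. For $A/(mt_m)$ it holds for all large $m$, since $\rho(2A/(mt_m))\to0$ while $\rho\ge1$ on $[2,\infty)$. $\square$

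## 4. Error bound for WRGA with prescribed steps

Let $1<q<\infty$, $p:=q/(q-1)$ and $S_k:=1+\sum_{j=1}^kt_j^p$. The algorithm WRGA(2) of [T1] agrees with WRGA as long as $S_{k-1}<2$. Once $S_{k-1}\ge2$, it keeps the selection rule but sets

$$G_k:=(1-\beta_k)G_{k-1}+\beta_k\varphi_k,\qquad\beta_k:=2t_k^{p-1}/S_{k-1}\in(0,1].$$

The following statement contains Theorem 4.1 of [T1].

**Theorem 4.1.** *If $\rho(u)\le\gamma u^q$ for $u\ge0$, then the WRGA(2) residuals of every $f\in\mathcal A_1(\mathcal D)$ satisfy*

$$\|f_m\|\le6MS_m^{-1/p},\qquad M:=\max(2,1+2\gamma).$$

The errors need not be monotone now, so we use a standard power form of (2.1).

**Lemma 4.1.** *Let $\rho(u)\le\gamma u^q$ for $u\ge0$. If $\|F\|=1$, $F(x)=\|x\|$ and $F(y)\ge0$, then $\|x-y\|^q\le\|x\|^q+M^q\|y\|^q$.*

*Proof.* If $\|x\|\le\|y\|$, use the triangle inequality. Otherwise put $s:=(\|y\|/\|x\|)^q<1$. Applying (2.1) to $x/\|x\|$ and $y/\|x\|$ gives $\|x-y\|\le\|x\|(1+2\gamma s)$. By convexity in $s$, we have $(1+2\gamma s)^q\le1+M^qs$. $\square$

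*Proof of Theorem 4.1.* We show by induction that $(S_k\|f_k\|)^q\le(6M)^qS_k$. If $S_{k-1}<2$, this holds because $S_k<3$ and $\|f_k\|\le1$. Otherwise

$$S_kf_k=S_k(1-\beta_kt_k)f_{k-1}-S_k\beta_kz_k,$$

where $z_k$ is defined as in Section 3 and still satisfies (3.1). Since $1\le S_k/S_{k-1}\le3/2$,

$$0\le S_k(1-\beta_kt_k)\le S_k-2t_k^p\le S_{k-1},\qquad S_k\beta_k\le3t_k^{p-1}.$$

Lemma 4.1 now gives $(S_k\|f_k\|)^q\le(S_{k-1}\|f_{k-1}\|)^q+(6M)^qt_k^p$, which completes the induction. $\square$

## 5. WCGA outside the convex hull

Theorems 2.1 and 2.2 are now usually quoted in more general forms; see [T3, Chapter 6] and [DT, Theorems 5.1 and 5.2]. For WCGA, our argument gives these forms too.

**Theorem 5.1.** *Suppose that for each $\theta\in(0,1/2]$ there are numbers $\xi_k\ge0$ with $\rho(\xi_k)\le\theta t_k\xi_k$ and $\sum_kt_k\xi_k=\infty$. Then the WCGA residuals of every $f\in X$ tend to zero.*

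**Theorem 5.2.** *Let $\rho$, $q$ and $p$ be as in Theorem 2.2. Suppose that $\|f-Ah\|\le\epsilon$ with $h\in\mathcal A_1(\mathcal D)$, $A>0$ and $\epsilon\ge0$. Then the WCGA residuals of $f$ satisfy*

$$\|f_m\|\le\epsilon+4(2\gamma)^{1/q}(A+\epsilon)\Big(1+\sum_{k=1}^mt_k^p\Big)^{-1/p}.$$

Bounding the right side by twice its larger term gives the customary form $\max\{2\epsilon,\,\cdot\,\}$, with the constant doubled.

**Lemma 5.1.** *Let $X$ be any real Banach space, and let $f,h,A,\epsilon$ be as in Theorem 5.2. For $u_1,\dots,u_m\ge0$, put $U:=\sum_{k=1}^mt_ku_k$ and $R:=1+2\sum_{k=1}^m\rho(2u_k)$. Then the WCGA residuals satisfy*

$$\|f_m\|\le\epsilon+(A+\epsilon)\frac{R}{1+U}.$$

*Proof.* Follow the proof of Lemma 2.1 with $y:=u_k(\varphi_k-t_kh)$. The numbers $a_k$ are still nondecreasing, now with $a_0\ge1/(A+\epsilon)$. Again $\|y\|\le2u_k$ and $F(y)\ge0$, so (2.1) holds. The vector $x-y$ lies within $\epsilon t_ku_k/A$ of the set $(a_{k-1}+t_ku_k/A)f+\Phi_k$. Thus (2.2) becomes

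$$a_{k-1}+t_ku_k/A\le a_k+a_m\big(2\rho(2u_k)+\epsilon t_ku_k/A\big).$$

Summation gives $a_0+U/A\le a_m(R+\epsilon U/A)$, whence

$$\|f_m\|\le\epsilon+\frac{R}{a_0+U/A}\le\epsilon+(A+\epsilon)\frac{R}{1+U}.\qquad\square$$

*Proof of Theorem 5.1.* Fix $\epsilon>0$. Suitable $A$ and $h$ exist because $\mathcal D$ is symmetric and has dense span. With $u_k:=\xi_k/2$ we have $R\le1+4\theta U$ and $U\to\infty$ as $m\to\infty$. Hence $\limsup\|f_m\|\le\epsilon+4\theta(A+\epsilon)$. Let $\theta\to0$ and then $\epsilon\to0$. $\square$

*Proof of Theorem 5.2.* Apply Lemma 5.1 with the weights (2.3). As shown in Section 2, they give $R/(1+U)\le4(2\gamma)^{1/q}S^{-1/p}$. $\square$
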